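# A short proof of the APTAS for generalized cost variable sized bin packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In generalized cost variable sized bin packing, items are packed into bins of several types. Each type is available in unlimited supply and has a nonnegative cost that is unrelated to its size. Epstein and Levin showed that this problem admits an asymptotic polynomial time approximation scheme (APTAS). We give a short proof of their theorem, whose only external tool is linear programming. Let the largest bin have cost 1, and fix $\varepsilon$ such that $1/\varepsilon\ge 2$ is an integer. Our scheme finds a packing of cost at most $(1+4\varepsilon)\mathrm{OPT}+2/\varepsilon^3$ in deterministic polynomial time, where the number of bin types is part of the input.

## 1 Introduction

Bin packing asks for a partition of a set of items into as few unit bins as possible. In its variable sized version, introduced by Friesen and Langston [7], several bin sizes are offered and each bin is charged according to its size. We consider the version in which the prices are arbitrary.

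An instance of GENERALIZED COST VARIABLE SIZED BIN PACKING (GCVS) has a set of items $S=\{1,\dots,n\}$, indexed so that their sizes satisfy $1\ge s_1\ge\dots\ge s_n>0$. It also has $r$ bin types, with sizes $1=b_1>\dots>b_r>0$ and costs $c_i\ge0$. All numbers are rational, and, as in [2], $c_1=1$. Any number of bins of each type may be used, and a bin of type $i$ holds items of total size at most $b_i$. We seek a packing of all items of minimum total cost, and denote this cost by $\mathrm{OPT}$.

An APTAS provides, for each fixed $\varepsilon>0$, a polynomial time algorithm whose cost is at most $(1+\varepsilon)\mathrm{OPT}$ plus a term that depends only on $\varepsilon$. It is an AFPTAS if the running time is also polynomial in $1/\varepsilon$. For classical bin packing, an APTAS is due to Fernandez de la Vega and Lueker [6], and an AFPTAS to Karmarkar and Karp [11]. Murgolo [12] treated the case $c_i=b_i$.

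Epstein and Levin [2] gave the first APTAS for GCVS, with cost at most $(1+6\varepsilon)\mathrm{OPT}+8/\varepsilon^{17}$ for small $\varepsilon$. They group the items before deciding which bin types will hold them, so they must follow each group across many types. This requires a structural lemma on "nice" packings, two alternative treatments of the largest items of each class, and a shortest path computation in a layered graph with five kinds of edges. They later obtained an AFPTAS, using further reductions and separation techniques [4]. These are the two earlier proofs of the theorem that we know of.

Additive bounds have been studied as well. Eisenbrand, Kakimura, Rothvoß and Sanità [1] bound the additive integrality gap by $O(\log^3 n)$ for a class of covering problems that contains GCVS. Rothvoß [13, footnote 1] announces an algorithm for GCVS with cost $\mathrm{OPT}+O(\log^2 n)$. Such bounds do not by themselves give an APTAS, since $n$ can grow while $\mathrm{OPT}$ stays bounded.

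Our proof reverses the order of the decisions in [2]. A linear program first divides the items among the bin types, and grouping is then done inside each type. Each type is rounded independently, at a loss of a factor $1+2\varepsilon$ and $1/\varepsilon^2$ extra bins. The costs can be assumed to decrease geometrically, so all the extra bins together have constant cost. No structural lemma, guessing or dynamic program is needed.

**Outline.** Section 2 contains two elementary reductions. Section 3 introduces the linear program, and Section 4 rounds it. The scheme is stated in Section 5 and its cost is bounded in Section 6. Section 7 contains concluding remarks.

The individual tools are known, and our contribution is to combine them into a short proof. Lemma 1 merges the first two reductions of [2]. Lemma 2 is a standard counting argument (see [1, 13]). The linear program is of the Gilmore–Gomory kind [8], with separate assignment variables for small items as in [3]. Lemma 4 adapts the rounding of Shmoys and Tardos [14]. Lemmas 5 and 7 use linear grouping and the greedy insertion of small items [6], together with the sparsity of basic solutions [11].

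Closest in method is work on multiple knapsack problems by Jansen [10] and by Fairstein, Kulik and Shachnai [5]. There, too, the groups are derived from a fractional solution, separately for each block of equal bins. In particular, Lemmas 5 and 7 are close relatives of the *fractional grouping* lemma [5, Lemma 2.6].

We prove everything we use, except for the following standard fact (see [9]).

> If a rational linear program with nonnegative variables and $q$ further constraints has an optimal solution, then an optimal solution with at most $q$ nonzero variables (a *basic* one) can be found in time polynomial in the length of the program.

From now on, $k\ge2$ is a fixed integer and $\varepsilon=1/k$.

## 2 Some reductions

The first reduction makes it cheap to buy a few extra bins of every type.

**Lemma 1** *In polynomial time we can discard bin types, keeping type 1, so that the remaining costs sum to at most $k+1$ and the optimal cost is at most $(1+\varepsilon)\mathrm{OPT}$.*

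**Proof.** Keep type 1 and scan $i=2,\dots,r$. Keep type $i$ if and only if $c_i<c_h/(1+\varepsilon)$, where $h$ is the last type kept so far. The kept costs sum to at most $\sum_{t\ge0}(1+\varepsilon)^{-t}=k+1$. If $i$ is discarded, then $b_h>b_i$ and $c_h\le(1+\varepsilon)c_i$, so every bin of type $i$ can be replaced by a bin of type $h$. ■

Below, only the kept types are considered, while $\mathrm{OPT}$ still refers to the original instance.

The second reduction lets us pack copies of items and substitute the true items afterwards. A *list* is a finite multiset of items. For a list $L$, let $s(L)$ be its total size, and let $L(j)$ be the number of its members of index at most $j$. In particular, $S(j)=j$. We say that $L$ *dominates* $L'$ if $L(j)\ge L'(j)$ for all $j$.

**Lemma 2** *If $L$ dominates $L'$, then a packing of $L$ can be turned in polynomial time into a packing of $L'$ in the same bins.*

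**Proof.** Sort both lists by index. If the $t$-th member of $L'$ is item $j$, then $L(j)\ge L'(j)\ge t$. Hence the $t$-th member of $L$ exists and has index at most $j$, so its size is at least $s_j$. For every $t$, put the $t$-th member of $L'$ in the place of the $t$-th member of $L$. Delete the remaining members of $L$. ■

## 3 Outline of the scheme

The scheme solves a linear program that buys $z_i$ bins of type $i$ and sends a fraction $y_{ij}$ of item $j$ to this type. From these fractions it builds one list for each type, such that the lists together dominate $S$. It packs the list of type $i$ into about $z_i$ bins, and then applies Lemma 2.

For type $i$, call item $j$ *small* if $s_j\le\varepsilon b_i$, *large* if $\varepsilon b_i<s_j\le b_i$, and *huge* if $s_j>b_i$. A *pattern* of type $i$ is a possibly empty set $C$ of large items with $s(C)\le b_i$. A pattern has fewer than $k$ items, so each type has at most $(n+1)^k$ patterns.

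The program has a variable $x_{iC}\ge0$ for each type $i$ and each of its patterns $C$, and a variable $y_{ij}\ge0$ for each type $i$ and each item $j$. Writing $z_i=\sum_C x_{iC}$, we minimize $\sum_i c_iz_i$ subject to

$$\sum_i y_{ij}=1\qquad\text{for every item } j,\tag{1}$$

$$y_{ij}=\sum_{C\ni j}x_{iC}\qquad\text{for every type } i \text{ and every item } j \text{ that is not small for } i,\tag{2}$$

$$\sum_j s_jy_{ij}\le b_iz_i\qquad\text{for every type } i.\tag{3}$$

A huge item belongs to no pattern, so (2) forces $y_{ij}=0$ when $j$ is huge for $i$.

**Lemma 3** *The program has an optimal solution, and its value is at most $(1+\varepsilon)\mathrm{OPT}$.*

**Proof.** Take an optimal packing into the kept types. Let $x_{iC}$ be the number of its bins of type $i$ whose set of large items is $C$. Let $y_{ij}$ be 1 if item $j$ is in a bin of type $i$, and 0 otherwise. Then (1)–(3) hold, and the objective equals the cost of the packing, which is bounded by Lemma 1. An optimum exists because the objective is nonnegative. ■

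## 4 Linear grouping

Fix an optimal solution $(x,y)$. Let $Y_i(j)=y_{i1}+\dots+y_{ij}$, with $Y_i(0)=0$. Define the list $L_i$ to contain $\lceil Y_i(j)\rceil-\lceil Y_i(j-1)\rceil$ copies of each item $j$, so that

$$L_i(j)=\lceil Y_i(j)\rceil .$$

This list has at most $n$ members, and none of them is huge for type $i$.

**Lemma 4** *The union of the lists $L_i$, counted with multiplicity, dominates $S$. Moreover, $s(L_i)\le b_i(z_i+1)$ for every $i$.*

**Proof.** By (1), $\sum_iL_i(j)\ge\sum_iY_i(j)=j$, which is the first claim.

For the second, we may assume that $L_i$ is nonempty. Let $f$ be the first item that is not huge for type $i$, so that $Y_i(j)=0$ for $j<f$. Put $s_{n+1}=0$. Summation by parts and (3) give

$$s(L_i)=\sum_{j=f}^n(s_j-s_{j+1})\lceil Y_i(j)\rceil\le\sum_{j=f}^n(s_j-s_{j+1})\bigl(Y_i(j)+1\bigr)=\sum_js_jy_{ij}+s_f\le b_iz_i+b_i.\qquad■$$

Next we pack the large items of $L_i$. To do so, we enforce domination only where $Y_i$ first reaches a multiple of $k^2$. These constraints are few, so a basic solution can be rounded up cheaply. Another $k^2$ bins cover the shortfall at all other indices.

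**Lemma 5** *For every type $i$, the large items of $L_i$ can be packed in polynomial time into at most $(1+\varepsilon)z_i+k^2$ bins of type $i$.*

**Proof.** We omit the index $i$. We may assume that large items exist. They form an interval $f,\dots,m$ of indices, and all earlier items are huge. Summing (2) gives

$$Y(j)=\sum_C C(j)\,x_C\qquad\text{for all } j\le m,\tag{4}$$

where $C(j)=|C\cap\{1,\dots,j\}|$, as for any list. Since $C(m)\le k$, we get $Y(m)\le kz$. Hence $q=\lfloor Y(m)/k^2\rfloor$ is at most $\varepsilon z$.

For $h=1,\dots,q$, let $j_h$ be the first index with $Y(j_h)\ge hk^2$. Then $f\le j_h\le m$. Consider the following program, with one variable for each pattern of this type:

$$\text{minimize }\sum_Cu_C\quad\text{subject to}\quad\sum_CC(j_h)\,u_C\ge hk^2\ \ (h=1,\dots,q),\qquad u\ge0.\tag{5}$$

By (4), $u=x$ is feasible. Therefore a basic optimal solution $u$ has value at most $z$ and at most $q$ nonzero entries (if $q=0$, then $u=0$). It follows that

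$$\sum_C\lceil u_C\rceil\le z+q\le(1+\varepsilon)z .$$

For every pattern $C$, open $\lceil u_C\rceil$ bins, each holding a copy of $C$. Open $k^2$ more bins, each holding one copy of item $f$. Let $M$ be the list packed in all these bins.

Let $f\le j\le m$ and $h=\lfloor Y(j)/k^2\rfloor$. The pattern bins hold at least $hk^2$ items of index at most $j$. This is trivial if $h=0$, and otherwise it follows from (5), because $h\le q$ and $j_h\le j$. Adding the $k^2$ copies of $f$, we obtain

$$M(j)\ge(h+1)k^2\ge\lceil Y(j)\rceil=L(j).$$

All large items have indices in $f,\dots,m$, so $M$ dominates the list of large items of $L$. Lemma 2 now gives the required packing.

Finally, (5) has polynomial size. Its value is at most $n$, since $qk^2\le n$ and so $u_{\{f\}}=n$ alone satisfies all its constraints. Thus at most $2n+k^2$ bins are opened, and the construction takes polynomial time. ■

## 5 The main scheme

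1. Discard bin types as in Lemma 1.
2. Solve the linear program (1)–(3) and form the lists $L_i$.
3. For each type $i$, pack the large items of $L_i$ by Lemma 5. Then add the small items of $L_i$ one at a time, opening a new bin of type $i$ only if the item fits into no existing bin of this type.
4. Use Lemma 2 to convert the packing of the union of the lists into a packing of $S$.

**Corollary 6** *The scheme returns a feasible packing of $S$. Its running time is $(n+1)^{O(k)}$ times a polynomial in the input length.*

**Proof.** Step 3 packs all of $L_i$, since this list has no huge item. Step 4 is valid by Lemma 4. The scheme solves at most $r+1$ linear programs, each with at most $r((n+1)^k+n)$ variables and $O(rn)$ constraints. The remaining work is sorting and greedy packing. ■

## 6 Analysis

It remains to count the bins after the small items have been added.

**Lemma 7** *The scheme uses at most $(1+2\varepsilon)z_i+k^2$ bins of type $i$.*

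**Proof.** If the small items of $L_i$ open no new bin, the claim follows from Lemma 5. Otherwise, let $N$ be the number of bins of type $i$ after Step 3. The last of them was opened for an item of size at most $\varepsilon b_i$, so each of the others is filled above $(1-\varepsilon)b_i$. By Lemma 4,

$$(N-1)(1-\varepsilon)b_i\le s(L_i)\le b_i(z_i+1).$$

Since $\varepsilon\le1/2$, we have $1/(1-\varepsilon)\le1+2\varepsilon\le2$. Hence $N\le(1+2\varepsilon)z_i+3\le(1+2\varepsilon)z_i+k^2$. Step 4 opens no bins. ■

**Theorem 8** *GCVS admits an APTAS, with the number of bin types being part of the input. More precisely, with the normalization $c_1=1$, and for every fixed $\varepsilon$ such that $1/\varepsilon\ge2$ is an integer, the scheme runs in deterministic polynomial time and returns a packing of cost at most*

$$(1+4\varepsilon)\mathrm{OPT}+\frac{2}{\varepsilon^3}.$$

**Proof.** Corollary 6 gives feasibility and the running time. By Lemmas 7, 3 and 1, the cost is at most

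$$(1+2\varepsilon)\sum_ic_iz_i+k^2\sum_ic_i\;\le\;(1+2\varepsilon)(1+\varepsilon)\mathrm{OPT}+k^2(k+1)\;\le\;(1+4\varepsilon)\mathrm{OPT}+\frac2{\varepsilon^3}.$$

For an asymptotic ratio of $1+\delta$, where $\delta>0$ is arbitrary, take $k=\max\{2,\lceil4/\delta\rceil\}$. ■

## 7 Concluding remarks

Theorem 8 recovers the result of [2] under the same assumptions, with the additive term $2/\varepsilon^3$ in place of $8/\varepsilon^{17}$. The proof is short because the order of the items by size is the same for all bin types. Each type can therefore round up its own counts $Y_i(j)$, and the rounded counts still add up to at least $j$. The rounding never looks at the costs and never compares two bin sizes.

Unlike the scheme of [4], our scheme is not fully polynomial. The only obstacle is solving (1)–(3) explicitly. The rounding applies to any feasible solution of this program, and (5) can be restricted to the pattern $\{f\}$ and the patterns which that solution uses.
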